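# A Short Convergence Proof for the Matrix Filtered Transformation Estimator with Uniformly Positive Gain

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper gives a short, self-contained proof of the convergence theorem of Tavan, Sabahi and Hoseinzadeh for state and parameter estimation in a class of second-order systems. The scalar gain of the error dynamics is assumed to be bounded and bounded away from zero. For a bounded regressor, the state error then tends to zero. The parameter error tends to zero if the determinant of the filter matrix is not square integrable, and does so exponentially if this determinant is bounded away from zero. The proof uses no eigenvalue analysis of the filter matrix, no second derivative of the Lyapunov function, and no external convergence lemma. The original statement leaves the two uniform lower bounds implicit, and examples show that it is false if they are read as pointwise conditions.

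## I. INTRODUCTION

Adaptive observers based on filtered transformations [1] traditionally owe their parameter convergence to *persistency of excitation* (PE). For linear regressions, *dynamic regressor extension and mixing* [2], [3] offers another criterion. A square regressor matrix is generated and multiplied by its adjugate, and the estimates converge when its determinant is not square integrable. Tavan, Sabahi and Hoseinzadeh [4] brought this criterion to an *immersion and invariance* estimator that has a matrix filter but no mixing step.

Their main result is [4, Proposition 2], and their proof is the only one known to the present author. It starts from a quadratic Lyapunov function, bounds its second derivative, and applies Tao's lemma [5]. Parameter convergence is then argued through the eigenvalues of the filter matrix, using an inequality that can fail for nonsymmetric matrices.

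In this paper the Lyapunov function of [4] is kept and the rest of the argument is shortened. The main step is to use the adjugate of [2] in the analysis, although the estimator never computes it. One identity then replaces the eigenvalue argument and gives asymptotic and exponential convergence together. Every conclusion of [4, Proposition 2] is obtained, with positivity of the gain and, in the exponential case, nonvanishing of the determinant understood uniformly in time. The proof in [4] uses both conditions in this sense, and Section IV shows that the pointwise reading is false. Two hypotheses of [4] are dropped.

## II. PROBLEM STATEMENT AND PRELIMINARY

The plant is

$$\dot y=f(y,t)x+g_0(y,t),\qquad \dot x=g_1(y,t)+\varphi^\top(y,t)\theta. \tag{1}$$

Only $y\in\mathbb R$ is measured. The state $x\in\mathbb R$ and the constant $\theta\in\mathbb R^q$ are to be estimated, and the mappings $f,g_0,g_1,\varphi$ are known.

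The estimator of [4] is recalled first. Fix symmetric positive definite matrices $B,\Gamma\in\mathbb R^{q\times q}$ and an increasing differentiable function $k$. Let $\iota=\mathrm{col}(1,\dots,1)\in\mathbb R^q$, and define the *gain*

$$\rho(t)=|f(y(t),t)|\,k'(y(t)).$$

The matrix $M(t)\in\mathbb R^{q\times q}$ is generated by

$$\dot M^\top=-\rho\,(I_q+B)M^\top+\iota\varphi^\top. \tag{2}$$

The filtered transformation $p=\iota x-M^\top\theta$ gives the unknown vector $\vartheta=\mathrm{col}(p,\theta)$. Its estimate is

$$\hat\vartheta=\zeta+Kk(y),\qquad \dot\zeta=-\rho A\hat\vartheta+\mathrm{col}(\iota g_1,0)-Kk'g_0-\dot Kk,$$

where

$$A=\begin{bmatrix}I_q&-BM^\top\\ \Gamma MB&\Gamma MBM^\top\end{bmatrix},\qquad K=\mathrm{sgn}(f)\begin{bmatrix}\iota\\ \Gamma MB\iota\end{bmatrix},$$

and $f$ has constant sign. By (1) and (2), both $\vartheta$ and $\hat\vartheta$ solve $\dot v=-\rho Av+\mathrm{col}(\iota g_1,0)+Kk'fx$. Hence the error $z=\vartheta-\hat\vartheta=\mathrm{col}(z_1,z_2)$ satisfies $\dot z=-\rho Az$, that is,

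$$\dot z_1=-\rho\,(z_1-Bw),\qquad \dot z_2=-\rho\,\Gamma MB\,(z_1+w),\qquad w:=M^\top z_2. \tag{3}$$

Equations (2) and (3) are (27) and (31) of [4]. The parameter error is $z_2$, and the error in the estimate of $\iota x$ is $\bar\chi=z_1+w$.

Throughout, $\Delta=\det M$, and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Along a plant trajectory, $\rho$ and $\varphi$ are treated as measurable, locally bounded functions of time, and differential relations hold almost everywhere. Since (2) is linear in $M$ and (3) is linear in $z$, their solutions exist as long as that trajectory does.

## III. ESTIMATOR ANALYSIS

Two assumptions are used. The first is contained in the hypotheses of [4].

*Assumption 1:* The plant (1) is forward complete, $f$ is bounded and has constant nonzero sign, and $k'$ is bounded. In particular, $\rho$ is nonnegative and bounded.

The second is used tacitly in [4], where square integrability is deduced from its equation (26) and input-to-state stability from its equation (27).

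*Assumption 2:* There is $\rho_0>0$ such that $\rho(t)\ge\rho_0$ along the trajectory considered.

For example, Assumption 2 holds when $|f|$ and $k'$ are bounded away from zero, as in the simulations of [4].

### A. Convergence via the Adjugate Matrix

*Proposition 1:* Consider (2), (3) under Assumption 1. The origin of (3) is uniformly globally stable and $z\in\mathcal L_\infty$. If Assumption 2 also holds, then:

(i) $\bar\chi\in\mathcal L_2$.

(ii) If $\varphi$ is bounded, then $M$ is bounded and $\bar\chi(t)\to0$.

(iii) If $\varphi$ is bounded, there are constants $C,c>0$, independent of the solution $z$, such that

$$|z(t)|\le C\,|z(s)|\exp\Big(-c\int_s^t\Delta^2(\tau)\,d\tau\Big),\qquad t\ge s\ge0. \tag{4}$$

In particular, $z$, and with it $z_2$, tends to zero if $\Delta\notin\mathcal L_2$, and does so exponentially if $\inf_t|\Delta(t)|>0$.

*Proof 1:* Put $\xi=\mathrm{col}(z_1,w)$ and $V=\frac12(|z_1|^2+z_2^\top\Gamma^{-1}z_2)$. Choose $b\in(0,1]$ with $B\ge bI_q$. By (3),

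$$\dot V=-\rho z_1^\top(z_1-Bw)-\rho w^\top B(z_1+w)=-\rho\,(|z_1|^2+w^\top Bw)\le-b\rho|\xi|^2. \tag{5}$$

Since $V$ is a fixed positive definite quadratic form, $|z(t)|\le C|z(s)|$ for $t\ge s$, with $C$ depending only on $\Gamma$. This proves stability and boundedness.

(i) Integrating (5) gives $b\rho_0\int_0^\infty|\xi|^2dt\le V(0)$. Thus $\xi\in\mathcal L_2$, and so $\bar\chi=z_1+w\in\mathcal L_2$.

(ii) By (2),

$$\tfrac12\tfrac{d}{dt}|M|^2\le-\rho_0|M|^2+\sqrt q\,|\varphi|\,|M|.$$

So $|M|$ decreases whenever it exceeds $\sqrt q\,\sup|\varphi|/\rho_0$, and $M$ is bounded. The right-hand sides of (2) and (3) are now bounded, hence $|\dot\xi|\le L$ for some constant $L$. Therefore

$$\big|\tfrac{d}{dt}|\xi|^3\big|=3|\xi|\,|\xi^\top\dot\xi|\le3L|\xi|^2\in\mathcal L_1, \tag{6}$$

and $|\xi|$ has a limit. The limit is zero because $\xi\in\mathcal L_2$. Thus $\bar\chi\to0$.

(iii) The identity $\mathrm{adj}(M^\top)M^\top=\Delta I_q$, which also holds for singular $M$, gives

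$$\Delta\,z=\mathrm{col}\big(\Delta\,z_1,\ \mathrm{adj}(M^\top)\,w\big). \tag{7}$$

Both $\Delta$ and $\mathrm{adj}(M^\top)$ are polynomial in the entries of the bounded matrix $M$. Hence $\Delta^2V\le a|\xi|^2$ for some constant $a>0$, and (5) yields

$$\dot V\le-(b\rho_0/a)\,\Delta^2\,V.$$

Integration gives (4) with $c=b\rho_0/(2a)$. ∎

### B. Discussion

The following remarks identify what is borrowed and what has been removed. Proof 1 does not depend on them.

*Remark 1:* The function $V$ and the computation (5) come from [4]. The fact that a square integrable signal with bounded derivative tends to zero is Tao's lemma [5]. Differentiating a power of the signal, as in (6), is a known device for such statements, see [5] and [6, Lemma 6]. Multiplication by the adjugate, and inequalities of the form $\dot V\le-c\Delta^2V$, come from [2], where the adjugate is part of the update law.

*Remark 2:* Identity (7) replaces the passage of [4] around its equations (28)–(30). That passage relates the spectra of $M$ and $MM^\top$, transfers non-integrability from the determinant to each eigenvalue and then to their minimum, and treats the two convergence modes separately. It relies on $MM^\top\ge\lambda_m^2I_q$, where $\lambda_m^2$ is the least squared eigenvalue of $M$. This inequality fails for

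$$M=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad v=\begin{bmatrix}1\\-1\end{bmatrix},$$

since $\lambda_m^2=1$ while $|M^\top v|^2=1<2=|v|^2$. So (7) repairs the step as well as shortening it.

*Remark 3:* The second derivative $\ddot V$ used in [4] involves $\dot\rho$, and therefore $\dot f$ and $k''\dot y$. Proof 1 never differentiates $\rho$, so the hypothesis of [4] that $\dot f$ is bounded is not needed. Neither is the hypothesis that $B$ has distinct eigenvalues.

*Remark 4:* Estimate (4) gives exponential convergence even when $\Delta$ has zeros, provided that $\int_t^{t+T}\Delta^2d\tau\ge\delta$ for some $T,\delta>0$ and all $t$. Indeed, the integral in (4) is then at least $\delta((t-s)/T-1)$. This is the condition known for estimators with mixing [3, Proposition 2].

*Remark 5:* Without Assumption 2, the same lines give weighted statements. Inequality (5) yields $\sqrt\rho\,\bar\chi\in\mathcal L_2$. Whenever $M$ is bounded, (5) and (7) yield (4) with $\rho\Delta^2$ in place of $\Delta^2$.

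## IV. EXAMPLES

This section shows that the uniform lower bounds in Proposition 1 cannot be weakened to pointwise ones. Take $q=1$, $B=\Gamma=1$, $f=1$, $g_0=g_1=0$, $\theta=0$, $x(0)=1$ and $y(0)=0$. Then $y=t$ and $\rho=k'(t)$ for every $\varphi$, and (2), (3) become

$$\dot M=-2\rho M+\varphi,\qquad \dot z_1=-\rho(z_1-Mz_2),\qquad \dot z_2=-\rho M(z_1+Mz_2). \tag{8}$$

Any $z(0)$ can be produced by the choice of $\zeta(0)$. All cases below satisfy the hypotheses of [4, Proposition 2] read pointwise.

### A. A Positive Gain That Tends to Zero

Let $k(y)=\arctan y$, so that $\rho=1/(1+t^2)>0$.

- For $\varphi=0$, $M(0)=0$ and $z_1(0)=1$, the state error is $\bar\chi=e^{-\arctan t}$. It is not in $\mathcal L_2$ and does not tend to zero.
- For $\varphi=1$ and $M(0)=0$, the filter state $M(t)=\int_0^te^{-2(\arctan t-\arctan s)}ds\ge e^{-\pi}t$ is unbounded.
- For $\varphi=0$ and $M(0)=1$, one has $\Delta=M=e^{-2\arctan t}\ge e^{-\pi}$. Yet $z=\mathrm{col}(-M,1)$ solves (8), and its parameter error is constant.

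Thus each of (i)–(iii) can fail without Assumption 2.

### B. A Nonzero Determinant That Tends to Zero

Let $k(y)=y$, so that $\rho=1$ and both assumptions hold. Take $M=(16+t)^{-1/2}$, which is generated by the bounded regressor $\varphi=\dot M+2M$. Then $\Delta$ never vanishes and $\Delta\notin\mathcal L_2$.

Start from $z(0)=\mathrm{col}(0,1)$. While $z_2>0$, the ratio $r=z_1/z_2$ satisfies

$$\dot r=-r+M+Mr^2+M^2r.$$

Since $0<M\le1/4$, the right-hand side is positive at $r=0$ and negative at $r=1$. So $r$ stays in $[0,1]$, and $\dot z_2/z_2=-Mr-M^2\ge-2M$. It follows that $z_2$ never vanishes and that $z_2(t)\ge e^{-4\sqrt t}$. The parameter error therefore tends to zero by Proposition 1, but not exponentially.

## V. CONCLUSION

The convergence theorem for the estimator of [4] has been derived from one dissipation inequality, a bound on the filter, and the adjugate identity. For a bounded, uniformly positive gain and a bounded regressor, the state error tends to zero and a single estimate covers both asymptotic and exponential parameter convergence. The examples show that the uniform reading of the positivity conditions is required for the theorem to hold.
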